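# ON MAKING REGRESSION ERRORS ASYMPTOTICALLY GAUSSIAN WITH BINS OF LOGARITHMIC SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Chang, and Chu (2006) bin regression data before applying a jump-preserving M-smoother, assuming only independent and identically distributed (i.i.d.) errors with mean zero and finite variance. We study how much binning can achieve in this generality. Given $\sigma<\tau$, we construct a randomized M-estimate from $\ell$ i.i.d. observations. For every distribution with variance at most $\sigma^2$, its law is within $Ce^{-c\ell}$ in total variation of a normal law with variance $\tau^2/\ell$, centered at an M-functional. Hence, for a function that is Hölder continuous of order above $1/2$ apart from jumps, bins of $C\log n$ observations make the data in all jump-free bins jointly asymptotically Gaussian. A common offset remains. It can be removed when the errors have mean zero and the function is bounded with $o(\sqrt n/\log n)$ jumps. With slightly larger bins, and up to an offset, $\tau^2$ may be any number above the reciprocal Fisher information of the unknown error law. Neither the order $\log n$ nor this variance bound can be improved in general. The unbinned Gaussian data cannot in general be reproduced at a jump of fixed size.

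*Key words and phrases:* Bernoulli factory, Binning, Le Cam deficiency, M-estimation, Nonparametric regression, Total variation.

## 1. Introduction

Much of the sharp theory of nonparametric regression is proved for Gaussian errors, whereas the error law is rarely known. Binning is a standard way to narrow this gap. Lin, Chang, and Chu (2006) use it to repair the M-smoother of Chu, Glad, Godtliebsen, and Marron (1998), which fails when the noise is large relative to the jump. Assuming only two moments, they find that binning leaves the asymptotic mean square error unchanged in the smooth region.

That conclusion concerns one smoother and one loss. It would be much more useful to know that the whole vector of binned data can be treated as Gaussian, with almost no increase in variance. Every Gaussian procedure would then become available, together with its guarantees. The bins should also be short, since their length limits the resolution at a jump. Ordinary bin averages cannot do this. Under two moments they may fail for every bin size of order at most $n^{1-\delta}$; see Remark 3.1.

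Several results in this direction are known. Brown and Low (1996) prove that Gaussian regression is asymptotically equivalent to white noise for smoothness above $1/2$. Grama and Nussbaum (2002) extend this to errors with a known regular density. Brown, Cai, and Zhou (2008) and Cai and Zhou (2009) treat unknown errors through bin medians. They need a density that is positive and regular at the median, and their bin sizes are powers of $n$. Irregular errors can lead to non-Gaussian limit experiments (Meister and Reiß 2013), so a comparison valid for all errors must be one-sided. For adaptation of particular estimators to the error law, see Stone (1975) and Young, Shah, and Samworth (2026).

For a single sample, Catoni (2012) obtains Gaussian tail bounds under two moments, and Fan, Hall, and Yao (2007) study normal calibration of many simultaneous tests. Bootstrap iteration improves distributional approximations by successive powers of the sample size (Hall and Martin 1988). Bins of logarithmic size require more, namely an exponentially small error in total variation.

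We show that this accuracy is attainable with no assumption beyond a bound on the variance. The variance of the estimate is inflated by an arbitrarily small fixed factor. The same construction applies to every analytic function of finitely many bounded moments. We also show that the bin size and the variance in our regression results are essentially optimal.

Three ingredients come from elsewhere. The Poisson product in Lemma 4.2 is a standard device in exact simulation (Beskos, Papaspiliopoulos, Roberts, and Fearnhead 2006). Replacing an exact signed kernel by its positive part is used for known location families by Lou, Bresler, and Pananjady (2024). Nonlinear bias is removed with the Bernoulli factory of Nacu and Peres (2005). A related randomized estimator with an exactly known error law, for Bernoulli means, is due to M. Huber (2017).

Section 2 gives the model and the binning rule. The results are stated in Section 3 and proved in Section 4.

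## 2. Regression Settings and Proposed Binning Rule

We observe

$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=i/n,\qquad i=1,\dots,n, \tag{2.1}$$

where the $\epsilon_i$ are i.i.d. with law $F$. Divide the indices into consecutive bins $B_1,\dots,B_q$ of sizes $\ell_j\in[\ell,2\ell]$. Let $\bar Y_j$ and $\bar m_j$ be the averages of $Y_i$ and $m(x_i)$ over $B_j$. For a set $J$ of bins, put

$$n_J=\sum_{j\in J}\ell_j,\qquad D_J^2=\sum_{j\in J}\sum_{i\in B_j}\{m(x_i)-\bar m_j\}^2,\qquad Q_J(b)=\bigotimes_{j\in J}N(\bar m_j+b,\ \tau^2/\ell_j).$$

In the main example, $m$ is a step function plus a function that is Hölder continuous of order $\beta\in(1/2,1]$, and $J$ is the set of jump-free bins. Then $D_J^2\le Cn(\ell/n)^{2\beta}$, which tends to zero if $\ell$ is at most a power of $\log n$. This includes the regression functions of Lin et al. (2006).

A *rule* is a function of the data and of auxiliary randomness. We write $\mathcal L(X)$ for the law of $X$, and $d_{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

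The target in each bin is an M-functional. Let $\psi$ be a nonconstant real trigonometric polynomial, let $r=1/(4\sup|\psi''|)$, and let $\gamma>0$. The class $\mathcal P(\psi,\sigma,\gamma)$ consists of the laws $P$ of a variable $Y$ for which some $\xi$ satisfies

$$\begin{gathered}E\psi(Y-\xi)=0,\qquad E\psi'(Y-\xi)\ge1,\qquad E\psi(Y-\xi)^2\le\sigma^2,\\ P(Y<\xi-r)\le\tfrac12-\gamma,\qquad P(Y>\xi+r)\le\tfrac12-\gamma.\end{gathered} \tag{2.2}$$

Two such values of $\xi$ would lie within $2r$ of each other, with $E\psi'(Y-\cdot)\ge1/2$ between them. Hence $\xi$ is unique, and we denote it by $T(P)$. The class is invariant under shifts, and $T$ is equivariant. The basic choice of $\psi$ is a multiple of $\sin(uy)$, a periodic version of the redescending score of Andrews (1974).

The estimate is obtained by sampling from a density built from the data. Let $L$ be the standard normal density. For real $a_1,\dots,a_N$, define

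$$k_a(x)=\prod_{i=1}^N\Big(1-a_i\frac{d}{dx}\Big)L(x),\qquad\text{so that}\qquad \int e^{zx}k_a(x)\,dx=e^{z^2/2}\prod_{i=1}^N(1+a_iz). \tag{2.3}$$

If the $a_i$ are i.i.d. and $N$ is an independent Poisson variable with mean $\lambda$, the last expression has expectation $\exp(z^2/2+\lambda zEa_1)$. This is a normal moment generating function, whatever the law of $a_1$.

Two difficulties remain. The function $k_a$ takes negative values, and $T(P)$ is not the mean of a bounded function of one observation. We shall show that the negative mass is exponentially small. We shall also write $T(P)$ as a pilot value plus the means of two bounded variables that can be generated from the data. The complete rule is specified in the proofs of Theorems 3.1–3.3. Its output in bin $j$ is denoted by $X_j$.

Let $Z_0,\dots,Z_n$ be further independent standard normal variables, with bin averages $\bar Z_j$. Put $\hat\sigma^2=n^{-1}\sum_j\sum_{i\in B_j}(Y_i-\bar Y_j)^2$. The centered binned data and the synthetic observations are

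$$X_j^*=X_j+n^{-1}\sum_{k=1}^q\ell_k(\bar Y_k-X_k)+\{(\tau^2-\hat\sigma^2)_+/n\}^{1/2}Z_0, \tag{2.4}$$

$$Y_i^*=X_j^*+\tau(Z_i-\bar Z_j),\qquad i\in B_j. \tag{2.5}$$

## 3. Theoretical Results

The first two theorems concern a single bin. Below, $C$ and $c$ are positive constants that may change from line to line.

**Theorem 3.1.** *Let $\Phi$ be real analytic on a neighborhood of a compact set $K\subset\mathbb R^d$, and let $0<\sigma<\tau$. There are constants $C,c$ and, for each $\ell$, a rule $X$ with the following property. If $U_1,\dots,U_\ell$ are i.i.d. in $[-1,1]^d$, with mean $z\in K$ and $\mathrm{Var}\{\nabla\Phi(z)\cdot U_1\}\le\sigma^2$, then*

$$d_{TV}\{\mathcal L(X),\,N(\Phi(z),\tau^2/\ell)\}\le Ce^{-c\ell}.$$

**Theorem 3.2.** *Let $0<\sigma<\tau$.*

(i) *Given $\psi$ and $\gamma$, there is a rule $X$, based on $\ell$ i.i.d. observations from $P$, such that, uniformly over $P\in\mathcal P(\psi,\sigma,\gamma)$,*

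$$d_{TV}\{\mathcal L(X),\,N(T(P),\tau^2/\ell)\}\le Ce^{-c\ell}. \tag{3.1}$$

(ii) *There are a shift equivariant functional $T$ and a rule for which (3.1) holds for every $P$ with variance at most $\sigma^2$. The constants depend only on $\sigma$ and $\tau$. If $P$ is symmetric, then $T(P)$ is its center.*

We now return to the regression model.

**Theorem 3.3.** *Let $0<\sigma<\tau$. There is a rule, acting on each bin separately and depending only on $\sigma$, $\tau$, and the bin size, with the following properties.*

(i) *For every $F$ with variance at most $\sigma^2$, there is a number $b_F$ such that, for all $m$ and $J$,*

$$d_{TV}[\mathcal L\{(X_j)_{j\in J}\},\,Q_J(b_F)]\le C(qe^{-c\ell}+D_J). \tag{3.2}$$

*The constants depend only on $\sigma$ and $\tau$, and $b_F=0$ if $F$ is symmetric about zero.*

(ii) *Fix $F$ with mean zero and variance less than $\sigma^2$. Let $n\to\infty$ with $\ell\ge(2/c)\log n$, where $c$ is the constant in (3.2). Suppose that the functions $m=m_n$ are uniformly bounded, $D_J\to0$, and $n-n_J=o(\sqrt n)$. Then*

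$$d_{TV}[\mathcal L\{(X_j^*)_{j\in J}\},\,Q_J(0)]\to0.$$

Let $I(F)=\int (f')^2/f$ if $F$ has an absolutely continuous density $f$, and let $I(F)=\infty$ otherwise. For fixed $F$ and $\tau$, define the Le Cam deficiency

$$\Delta_n(V)=\inf\,\sup_m\ d_{TV}\Big\{\mathcal L(\text{output}),\ \bigotimes_{i=1}^nN(m(x_i),\tau^2)\Big\}.$$

The infimum is over all rules, which here may depend on $F$. The supremum is over all $m$ with $\sum_i\{m(x_{i+1})-m(x_i)\}^2\le V$.

**Theorem 3.4.** (i) *For each $\tau>0$, there is one rule with the following property for every $F$ satisfying $\tau^2I(F)>1$. If $\ell/\log n\to\infty$, $D_J\to0$, and $n_J/n\to1$, then there is a random offset $b$, common to all bins, such that*

$$d_{TV}[\mathcal L\{(X_j-b)_{j\in J}\},\,Q_J(0)]\to0.$$

(ii) *Suppose that $\tau^2I(F)>1$, or that $\tau^2>0$ is the variance of $F$. Then $\Delta_n(V)\le C(V^{1/2}\log n+n^{-1})$, where $C$ depends only on $F$ and $\tau$.*

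The last theorem shows the limits of these results. It applies even to rules that know $F$.

**Theorem 3.5.** *Fix $\tau>0$, and let $J$ be the set of all bins. Let $e_n$ be the infimum, over all rules, of the largest distance $d_{TV}$ between the law of the output and $Q_J(0)$, as $m$ ranges over the functions that are constant on bins.*

(i) *If $F$ is standard logistic and $\ell\le\log n/(256\tau^2)$, then $e_n\to1$.*

(ii) *If $\tau^2I(F)<1$ and $\ell\to\infty$, then $\liminf e_n>0$.*

(iii) *If $F$ is standard logistic, then $\Delta_n(V)\ge cV^{1/2}$ for $V\le1$ and $n\ge3$, where $c$ depends only on $\tau$. This bound already holds for step functions with one jump, of size $V^{1/2}$.*

**Remark 3.1.** {Ordinary bin averages} Let $F$ be symmetric, with $P(|\epsilon|\ge x)=(x\log x)^{-2}$ for large $x$. Its variance is finite. Suppose that $\ell=O(n^{1-\delta})$, as in Lin et al. (2006), and put $x=n^{1/2-\delta/4}$. By symmetry,

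$$P\Big(\Big|\sum_{i\in B_j}\epsilon_i\Big|\ge x\Big)\ge\tfrac12P\Big(\max_{i\in B_j}|\epsilon_i|\ge x\Big),$$

and the sum of the right side over $j$ tends to infinity. Thus, with probability tending to one, some standardized bin average deviates by at least $cn^{\delta/4}$. The distance between the law of $(\bar Y_j)$ and its Gaussian counterpart therefore tends to one.

**Remark 3.2.** {Gaussian errors are least favorable} On a bounded Hölder class of order $\beta\in(1/2,1]$, we may take $V=O(n^{1-2\beta})$. By Theorem 3.4(ii), any error law with finite variance is then asymptotically at least as informative as the normal law with the same variance, for every decision problem with bounded loss. If $F$ is unknown with mean zero, Theorem 3.3(ii) and (2.5) give the same conclusion with any larger normal variance. One simply applies the Gaussian procedure to the $Y_i^*$.

**Remark 3.3.** {Jumps} In the main example of Section 2, let $m$ be bounded with $k=o(\sqrt n/\log n)$ jumps. Take $F$ and $\ell\asymp\log n$ as in Theorem 3.3(ii). The $Y_i^*$ can be coupled with Gaussian observations so that, with probability tending to one, the two agree outside the jump bins. Inside those bins, their squared distance is $O_p(k\log n)$ by (4.3) below. Consider any smoother that is a Euclidean contraction, such as total variation denoising. Its root average squared error differs from the Gaussian one by $O_p\{(k\log n/n)^{1/2}\}$.

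**Remark 3.4.** {Limitations} Our rules are randomized, and we have not optimized their constants or studied them by simulation. A factor $\log n$ separates the bounds in Theorems 3.4(ii) and 3.5(iii).

## 4. Proofs

We begin with three lemmas.

**Lemma 4.1.** *For each $\kappa\in(0,1)$, there are $a_0,C,c>0$ such that $\int(k_a)_-\le C\exp(-c/\bar a^2)$ whenever $\sum a_i^2\le1-\kappa$ and $\max|a_i|\le\bar a\le a_0$.*

*Proof.* Put $s=\sum a_i$ and $G(z)=e^{z^2/2}\prod(1+a_iz)e^{-a_iz}$. Since $|1+w|^2\le\exp(2\,\mathrm{Re}\,w+|w|^2)$, we have $|G(\theta+\mathrm i\omega)|\le\exp(\theta^2-\kappa\omega^2/2)$ for real $\theta$ and $\omega$. Fourier inversion in (2.3) gives

$$k_a(s+x)=\frac1{2\pi}\int G(\theta+\mathrm i\omega)e^{-(\theta+\mathrm i\omega)x}d\omega. \tag{4.1}$$

Taking $\theta=x/2$ yields $|k_a(s+x)|\le(2\pi\kappa)^{-1/2}e^{-x^2/4}$. It therefore suffices to prove that $k_a(s+x)>0$ for $|x|\le\kappa^2/(8\bar a)$.

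For $|\theta|\le\kappa/(4\bar a)$, put $b_i=a_i/(1+a_i\theta)$. Then $|b_i|\le2\bar a$, and both $\sum b_i^2$ and $\sum a_ib_i$ are at most $1-\kappa/2$. Hence the continuous function

$$x(\theta)=\theta+\sum(b_i-a_i)=\theta\Big(1-\sum a_ib_i\Big)$$

takes every value in the required interval. At $x=x(\theta)$, formula (4.1) becomes

$$k_a(s+x)=\frac{G(\theta)e^{-\theta x}}{2\pi}\int e^{-\omega^2/2}\prod(1+\mathrm ib_i\omega)e^{-\mathrm ib_i\omega}\,d\omega,$$

where $G(\theta)>0$. The integrand has modulus at most $e^{-\kappa\omega^2/4}$. For $|\omega|\le\Omega$ and $\bar a\Omega\le1/4$, it equals

$$\exp\Big\{-\Big(1-\sum b_i^2\Big)\omega^2/2+O(\bar a\Omega^3)\Big\}.$$

The integral is real. It is positive if we choose first $\Omega$ large and then $a_0$ small, both in terms of $\kappa$. ∎

**Lemma 4.2.** *Fix $H>0$ and $0<v<w$. Let $W_1,W_2,\dots$ be i.i.d. with $|W_1|\le H$ and $EW_1^2\le v$. Let $N$ be an independent Poisson variable with mean $\lambda$, and put $a_i=W_i/(w\lambda)^{1/2}$ for $i\le N$. Draw $\zeta$ from the density proportional to $(k_a)_+$. Then, with constants depending only on $H,v,w$,*

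$$d_{TV}[\mathcal L\{(w/\lambda)^{1/2}\zeta\},\,N(EW_1,w/\lambda)]\le Ce^{-c\lambda}.$$

*Proof.* We may assume that $\lambda$ is large. Put $\mu=(\lambda/w)^{1/2}EW_1$ and $\Pi(\omega)=\prod_{i\le N}(1+\mathrm ia_i\omega)$. The Poisson generating function gives

$$E\Pi(\omega)=e^{\mathrm i\omega\mu},\qquad E|\Pi(\omega)|^2=e^{\lambda\omega^2Ea_1^2}\le e^{\omega^2v/w}.$$

Now $k_a(x)=(2\pi)^{-1}\int e^{-\mathrm i\omega x-\omega^2/2}\Pi(\omega)d\omega$. Since $v<w$, Minkowski's inequality and Fubini's theorem give

$$\sup_xEk_a(x)^2\le C,\qquad Ek_a(x)=L(x-\mu).$$

Let $\mathcal G$ be the event $\sum_{i\le N}W_i^2\le\lambda(v+w)/2$. Chernoff's bound gives $P(\mathcal G^c)\le e^{-c\lambda}$. On $\mathcal G$, Lemma 4.1 applies with $\kappa=(1-v/w)/2$ and $\bar a=H/(w\lambda)^{1/2}$. As $\int k_a=1$, it gives $\int(k_a)_+\le1+\eta$, where $\eta=Ce^{-c\lambda}$. The density $p$ of $\zeta$ therefore satisfies

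$$(1+\eta)p(x)\ge E\{1_{\mathcal G}k_a(x)\}\ge L(x-\mu)-CP(\mathcal G^c)^{1/2}.$$

Using also $p\ge0$, we obtain

$$\{L(x-\mu)-p(x)\}_+\le\eta L(x-\mu)+\min\{L(x-\mu),\,CP(\mathcal G^c)^{1/2}\}.$$

Bound the minimum by the geometric mean, and integrate over $x$. ∎

Call a sequential procedure *fast* if the number of inputs it reads has an exponential tail, uniformly over the stated range of parameters. A composition of fast procedures is fast. Indeed, its cost exceeds $t$ only if the outer procedure makes more than $ct$ calls, or the first $\lfloor ct\rfloor$ calls cost more than $t$. Both events are exponentially unlikely when $c$ is small.

We use Theorem 1 of Nacu and Peres (2005). It states that, for each $\delta>0$, a fast procedure converts independent coins with unknown success probability $p\in[0,1/2-\delta]$ into a coin with success probability $2p$.

**Lemma 4.3.** *Let $A$ be a power of $3$. A fast procedure converts i.i.d. signs with unknown mean $x$, where $|x|\le1/(2A)$, into a sign with mean $Ax$.*

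*Proof.* Start from success probability $1/2+y$, with $|y|\le1/12$. Thinning by an auxiliary coin, doubling, complementing, doubling, and complementing give in turn

$$\tfrac38+\tfrac34y,\qquad\tfrac34+\tfrac32y,\qquad\tfrac14-\tfrac32y,\qquad\tfrac12-3y,\qquad\tfrac12+3y.$$

Each doubling is applied to a probability of at most $7/16$. Iterating proves the lemma. ∎

**Proof of Theorem 3.1.** We first run the rule on an infinite sample. Each step reads fresh observations, so its output is conditionally independent of the other outputs given the pilot. Here $|\cdot|$ denotes the maximum norm for vectors and the degree for multi-indices.

By compactness and Cauchy's estimates, there are $\rho,C_0>0$ with the following property. For every $z_0$ within $\rho$ of $K$,

$$\Phi(z_0+y)=\sum_kc_ky^k\quad(|y|\le\rho),\qquad\sum_k|c_k|\rho^{|k|}\le C_0.$$

We may take $\rho=4/A$, with $A$ a power of $3$. Constants $\delta\in(0,1/4)$, $M\in\mathbb N$, and $\eta\le\min(1/A,M^{-1/2})$ will be chosen in this order.

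*Step 1: the pilot.* Let $z_0$ be the average of the first $\lceil\delta\ell\rceil$ observations, and put $y=z-z_0$. By Hoeffding's inequality, $|y|\le\eta$ except with probability $Ce^{-c\ell}$. Condition on such a $z_0$. Then

$$\Phi(z)=\Phi(z_0)+\nabla\Phi(z_0)\cdot y+\sum_{h=1}^dy_hR_h(y), \tag{4.2}$$

where $R_h(y)=\sum_{|k|\ge1}r_{hk}y^k$ has known coefficients and $\sum_k|r_{hk}|\rho^{|k|}\le C_1=C_0/\rho$. In particular, $|R_h(y)|\le C_1|y|/\rho$.

*Step 2: the linear term.* The variable $W=\nabla\Phi(z_0)\cdot(U-z_0)$ is bounded and has mean $\nabla\Phi(z_0)\cdot y$. For small $\eta$,

$$EW^2\le(\sigma+C\eta)^2+C\eta^2\le\sigma^2+\delta.$$

Apply Lemma 4.2 with $v=\sigma^2+\delta$, $w=\sigma^2+2\delta$, and $\lambda=(1-4\delta)\ell$. Up to an error $Ce^{-c\ell}$, the output is normal with mean $\nabla\Phi(z_0)\cdot y$ and variance $(\sigma^2+2\delta)/\{(1-4\delta)\ell\}$.

*Step 3: the remainder.* Randomly rounding the $h$th coordinate of $(U-z_0)/2$ to $\pm1$ gives a sign with mean $y_h/2$. Lemma 4.3 converts such signs into signs with mean $2y_h/\rho$.

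Select a multi-index $k$ with probability $|r_{hk}|(\rho/2)^{|k|}/C_1$. For each coordinate $g$, generate $k_g$ independent signs with mean $2y_g/\rho$. Output the product of all these signs, multiplied by $C_1\,\mathrm{sign}(r_{hk})$. With the remaining probability, output zero. The result is bounded by $C_1$ and has mean exactly $R_h(y)$. The procedure is fast, because degree $j$ is selected with probability at most $2^{-j}$.

Let $\hat R_h$ be the average of $M$ independent outputs. Let $\hat y_h$ be the average of the $h$th coordinate of $U-z_0$ over $M$ further observations. Put $W'=\sum_h\hat y_h\hat R_h$. This variable is bounded, and its mean is the last term of (4.2). Since $|y|^2\le1/M$, we have $E\hat y_h^2\le2/M$ and $E\hat R_h^2\le C/M$. Hence there is $C_2$, independent of $M$ and $\delta$, such that $E(W')^2\le C_2/M^2$ and one copy of $W'$ costs at most $C_2M$ observations on average.

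Apply Lemma 4.2 to independent copies of $W'$, with $v=C_2/M^2$, $w=2v$, and $\lambda=\delta\ell/(C_2M)$. Up to an error $Ce^{-c\ell}$, the output is normal with the required mean and variance $2C_2^2/(M\delta\ell)$.

*Step 4: assembly.* Choose $\delta$ and then $M$ so that

$$\frac{\sigma^2+2\delta}{1-4\delta}+\frac{2C_2^2}{M\delta}\le\tau^2.$$

Let $X$ be the sum of $\Phi(z_0)$, the two outputs, and an independent centered normal variable that brings the nominal variance to $\tau^2/\ell$. By (4.2), $X$ has the asserted law up to an error $Ce^{-c\ell}$.

After the pilot, the number of observations read is compound Poisson, and its summands have uniformly exponential tails. The total number read has mean at most $(1-2\delta)\ell+1$. It therefore exceeds $\ell$ with probability at most $Ce^{-c\ell}$. The actual rule returns zero if it would need more than $\ell$ observations, or if $z_0$ is not within $\rho$ of $K$. This changes the law by at most $Ce^{-c\ell}$. ∎

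**Proof of Theorem 3.2.** (i) Fix $\tau_1\in(\sigma,\tau)$ and $\delta>0$ with $\tau_1^2<(1-\delta)\tau^2$. Let $\xi_0$ be a median of the first $\lceil\delta\ell\rceil$ observations. By (2.2) and Hoeffding's inequality, $|\xi_0-T(P)|\le r$ except with probability $Ce^{-c\ell}$. Condition on such a $\xi_0$.

Let $U$ be the vector of the cosines and sines of $Y-\xi_0$ at the frequencies of $\psi$. By the addition formulas, $\psi(Y-\xi_0-t)=\Psi(U,t)$, where $\Psi$ is analytic and affine in its first argument. Let $K$ be the set of $z$ in the closed convex hull of the range of $U$ for which

$$\Psi(z,t)=0\quad\text{and}\quad\partial_t\Psi(z,t)\le-1\qquad\text{for some }|t|\le r.$$

This set is compact, and neither $K$ nor $\Psi$ depends on $\xi_0$.

For $z\in K$, we have $|\partial_t^2\Psi|\le1/(4r)$. Thus $\partial_t\Psi\le-1/4$ on $[-2r,2r]$, and $\Psi(z,-2r)>0>\Psi(z,2r)$. For all $z$ near $K$ there is consequently a unique zero $\Phi(z)\in(-2r,2r)$. It is analytic in $z$ by the implicit function theorem. At $z=EU\in K$,

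$$\Phi(z)=T(P)-\xi_0,\qquad\nabla\Phi(z)\cdot(U-z)=\frac{\psi(Y-T(P))}{E\psi'(Y-T(P))}.$$

The last variable has variance at most $\sigma^2$. Apply Theorem 3.1, with $\tau_1$, to the remaining observations. Add $\xi_0$, and add normal noise to bring the nominal variance to $\tau^2/\ell$. This gives (3.1) for large $\ell$, and small $\ell$ is covered by increasing $C$.

Finally, truncate the output to $[\xi_0-2r,\xi_0+2r]$, which preserves (3.1). The square of a median is at most twice the average square of the sample. Hence, even for inputs that are not identically distributed,

$$EX^2\le C\big(1+\max_iEY_i^2\big). \tag{4.3}$$

(ii) Fix $\sigma_1\in(\sigma,\tau)$. For small $u>0$, take $\psi(y)=\alpha\sin(uy)/u$, where $\alpha=(1-u^2\sigma^2/2)^{-1}$. Let $P$ have mean $\mu$ and variance at most $\sigma^2$. Then $\varphi=Ee^{\mathrm iu(Y-\mu)}$ satisfies $|\varphi-1|\le u^2\sigma^2/2$. Put $\xi=\mu+u^{-1}\arg\varphi$, so that $|\xi-\mu|\le u\sigma^2$ and $Ee^{\mathrm iu(Y-\xi)}=|\varphi|$. It follows that

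$$E\psi(Y-\xi)=0,\qquad E\psi'(Y-\xi)=\alpha|\varphi|\ge1,\qquad E\psi(Y-\xi)^2\le\alpha^2(\sigma^2+u^2\sigma^4).$$

Choose $u$ so small that the last bound is at most $\sigma_1^2$ and $r=1/(4\alpha u)\ge2\sigma+u\sigma^2$. Chebyshev's inequality then shows that $P\in\mathcal P(\psi,\sigma_1,1/4)$, and (i) applies. If $P$ is symmetric, then $\varphi>0$ and $\xi=\mu$. ∎

**Proof of Theorem 3.3.** (i) Add independent $N(0,s^2)$ noise to every observation, with $s^2=(\tau^2-\sigma^2)/2$. In each bin, apply Theorem 3.2(ii) with variance bound $\sigma^2+s^2$.

Condition on the errors $\epsilon_i$ and compare two normal laws. This shows that replacing $m(x_i)$ by $\bar m_j$ in all bins of $J$ changes the law of their inputs by at most $D_J/(2s)$. After the replacement, the inputs in each bin are i.i.d., and the bins are independent. Summing (3.1) over $J$ gives (3.2), with $b_F=T\{F*N(0,s^2)\}$.

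(ii) Let $\sigma_F^2$ be the variance of $F$, and put $\nu^2=\tau^2-\sigma_F^2>0$. Let $\bar X_J$ and $\bar m_J$ be the averages of $X_j$ and $\bar m_j$ over $J$, with weights $\ell_j/n_J$. Define

$$R=(X_j-\bar X_J)_{j\in J},\qquad S=n_J^{-1/2}\sum_{j\in J}\sum_{i\in B_j}\epsilon_i.$$

By (4.3), the quantities $E|\bar Y_k-X_k|$ are uniformly bounded. Since $n-n_J=o(\sqrt n)$,

$$n^{-1}\sum_k\ell_k(\bar Y_k-X_k)=\bar m_J+n_J^{-1/2}S-\bar X_J+o_p(n^{-1/2}).$$

Also, $\hat\sigma^2\to\sigma_F^2$ in probability. This follows from the law of large numbers, because $\ell\to\infty$ and the within-bin sum of squares of $m$ is $o(n)$. Thus (2.4) gives

$$X_j^*=R_j+\bar m_J+n_J^{-1/2}[S+o_p(1)+\{\nu+o_p(1)\}Z_0],\qquad j\in J.$$

The $o_p(1)$ terms are common to all $j$ and independent of $Z_0$. Deleting them therefore changes the joint law by $o(1)$ in total variation.

Under $Q_J(b)$, the weighted average and the deviations from it are independent, and the law of the deviations does not depend on $b$. In view of (i), it remains to prove that

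$$d_{TV}\{\mathcal L(R,S+\nu Z_0),\ \mathcal L(R)\otimes N(0,\tau^2)\}\to0. \tag{4.4}$$

We use an asymptotic form of Basu's argument on ancillary statistics. Let $g$ be bounded, with $Eg(\epsilon)=0$ and $Eg(\epsilon)^2=v^2$. Define $S_g$ as $S$, with $g(\epsilon_i)$ in place of $\epsilon_i$. For fixed real $h$ and large $n$, the measure $(1+hn_J^{-1/2}g)\,dF$ is a probability law with variance at most $\sigma^2$. By (i), replacing $F$ with this law changes $\mathcal L(R)$ by $o(1)$.

The corresponding likelihood ratio is $\prod\{1+hn_J^{-1/2}g(\epsilon_i)\}$, the product being over the bins of $J$. It differs from $\exp(hS_g-h^2v^2/2)$ by $o_p(1)$. Both are bounded in $L^2$, so the difference tends to zero in $L^1$. Hence, for any events $E_n$ determined by $R$,

$$E(1_{E_n}e^{hS_g})-P(E_n)e^{h^2v^2/2}\to0\qquad\text{for every }h.$$

Along a subsequence with $P(E_n)\to p$, the measures $P(E_n,S_g\in\cdot)$ therefore converge weakly to $pN(0,v^2)$. Since $E(S-S_g)^2=E\{\epsilon-g(\epsilon)\}^2$ can be made arbitrarily small, the same holds for $S$, with $\sigma_F^2$ in place of $v^2$.

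Write $L_\nu$ for the $N(0,\nu^2)$ density. Fix $y$, and put $A_n(y)=L_\tau(y)-E\{L_\nu(y-S)\mid R\}$. Taking $E_n=\{A_n(y)>0\}$ shows that $E\{A_n(y)_+\}\to0$. The distance in (4.4) equals $\int E\{A_n(y)_+\}dy$, and the integrand is at most $L_\tau(y)$. Dominated convergence completes the proof. ∎

**Proof of Theorem 3.4.** Enumerate the tuples $(\psi,\sigma,\gamma,s,\rho)$ in which $\psi$ has rational coefficients and frequencies, the other entries are positive rationals, and $\sigma<\tau$. Say that a law $G$ *fits* a tuple if $G*N(0,s^2)\in\mathcal P(\psi,\sigma,\gamma)$. We claim that, if $\tau^2I(F)>1$, there is a tuple fitted by every $G$ within Lévy distance $2\rho$ of $F$.

By P. J. Huber (1981, Section 4.4), $I(F)$ is the supremum of $(E\chi')^2/E\chi^2$ over compactly supported $C^1$ functions $\chi$ with $E\chi^2>0$. Hence some $\chi$ and some rational $\sigma<\tau$ satisfy $E\chi'>1$ and $E\chi^2<\sigma^2$. These inequalities survive the following successive changes:

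- Replace $F$ by $P=F*N(0,s^2)$, with $s$ small and rational.
- Extend $\chi$ periodically, with period a large integer multiple of $2\pi$.
- Replace it by a Fejér mean of high order, which approximates it in $C^1$.
- Subtract its mean under $P$.

Let $\xi$ be the median of $P$, and put $\psi=\chi(\cdot+\xi)$. Since $P$ has a positive density, (2.2) holds with strict inequalities for some rational $\gamma$. The zero $\xi$ is simple. Moreover, the quantities in (2.2) are jointly continuous in $\xi$, in the coefficients of $\psi$, and in $F$ for the weak topology. We may therefore make the coefficients rational and then choose $\rho$. This proves the claim.

(i) Choose a bin uniformly at random, and let $\hat F$ be the empirical law of its first $\lfloor\sqrt\ell\rfloor$ observations. Select the first tuple fitted by every law in the open Lévy ball of radius $\rho$ about $\hat F$. This is a closed, hence measurable, condition on $\hat F$. If no tuple qualifies, output zeros.

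With probability tending to one, the chosen bin $j$ belongs to $J$. On that bin, $|m(x_i)-\bar m_j|\le D_J$. Hence $\hat F$, shifted by $-\bar m_j$, converges to $F$ in probability. Both the Lévy metric and the property of fitting are shift invariant. With probability tending to one, therefore, the selected tuple comes no later than the one in the claim, and $F$ fits it.

Discard the first $\lfloor\sqrt\ell\rfloor$ observations of every bin, so that the rest are independent of the selection. Add $N(0,s^2)$ noise, and apply Theorem 3.2(i) with $(\sigma+\tau)/2$ in place of $\tau$. Then add normal noise to bring the nominal variance to $\tau^2/\ell_j$, which is possible for large $\ell$. Conditionally on the selection, the proof of (3.2) applies with $b=T\{F*N(0,s^2)\}$. Only finitely many pairs of constants occur, so the bound tends to zero.

(ii) Suppose first that $\tau^2I(F)>1$. Use the tuple from the claim, and subtract the offset, which is now known. Take $J$ to be the set of all bins. Then (3.2) holds with offset zero.

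Form (2.5) from these binned values. If they have law $Q_J(0)$, the results are independent with laws $N(\bar m_j,\tau^2)$. Their joint law is within $D_J/(2\tau)$ of the target. The Cauchy–Schwarz inequality in each bin gives $D_J^2\le4\ell^2V$. Taking $\ell$ to be a large multiple of $\log n$ proves the bound.

If $\tau^2$ is the variance of $F$, the information inequality gives $\tau^2I(F)\ge1$, with equality only for normal $F$. In the normal case, $\Delta_n(V)=0$. ∎

**Proof of Theorem 3.5.** For the standard logistic density $f$,

$$e^{-|t|}\le f(y-t)/f(y)\le e^{|t|}. \tag{4.5}$$

(i) Put $t=4\tau(\log n/\ell)^{1/2}$. Let the bin levels be independent and uniform on $\{0,t\}$. Under $Q_J(0)$, rounding recovers all of them with probability at least $1-q\exp\{-\ell t^2/(8\tau^2)\}\ge1-1/n$.

With logistic errors, (4.5) shows that the Bayes error in each bin is at least $e^{-2\ell t}/2\ge n^{-1/2}/2$. Since the bins are independent, no rule recovers all levels with probability above $(1-n^{-1/2}/2)^q$. This tends to zero because $q\ge n/(2\ell)$. Hence $e_n\to1$.

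(ii) Compare the levels $0$ and $\ell_1^{-1/2}$ in the first bin, keeping the other levels fixed. Since $I(F)<\infty$, the density $f$ of $F$ satisfies $\int\{\sqrt{f(y-t)}-\sqrt{f(y)}\}^2dy\le t^2I(F)/4$. The Hellinger affinity of the two laws of the data is thus at least

$$\{1-I(F)/(8\ell_1)\}^{\ell_1}\to e^{-I(F)/8}.$$

The two targets have the strictly smaller affinity $e^{-1/(8\tau^2)}$. A rule cannot decrease the affinity, and the affinity is uniformly continuous in total variation. The assertion follows.

(iii) Put $t=V^{1/2}$. Let $m_0(x_i)=t\,1\{i\ge3\}$ and $m_1(x_i)=t\,1\{i\ge2\}$, and let $Q_0,Q_1$ be their Gaussian targets. The two functions differ only at $i=2$. Let $E$ be the event that the second coordinate exceeds $3\tau^2+1$. On $E$, the ratio $dQ_1/dQ_0$ is at least $e^{3t}$.

Suppose that a rule has error at most $\Delta$ at both functions. By (4.5),

$$e^{3t}Q_0(E)-\Delta\le Q_1(E)-\Delta\le e^t\{Q_0(E)+\Delta\}.$$

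Thus $\Delta\ge2tQ_0(E)/(1+e)$, and $Q_0(E)>0$ depends only on $\tau$. ∎
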